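\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\title{On the Viscosity Characterization of State-Constrained Singular Control with Regime-Switching: A Barrier Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
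\maketitle

\begin{abstract}
We give a short proof of Song and Zhu's viscosity characterization of the value function of a singular control problem for a regime-switching diffusion in the positive orthant, with two necessary corrections to its statement. We assume that the coefficients are Lipschitz, that the sum of the coordinates has bounded volatility and drift bounded above, that admissible controls exist, and that the value function has polynomial growth, as it does when the yields are bounded. A push made at a switching time is priced in the new regime. The value function is then a constrained viscosity solution of the associated quasi-variational inequalities. Among solutions of polynomial growth it is unique up to semicontinuous envelopes, and also up to Lebesgue null sets. Two examples show that the statement is false if uniqueness is read pointwise, or if such pushes are priced in the old regime. The main tool is a logarithmic barrier, which gives comparison without any continuity assumption on the solutions.
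\end{abstract}

\section{Introduction}\label{sect-intro}

Consider the controlled process
\[
X(t)=x+\int_0^t b(X(s),\al(s))\,ds+\int_0^t\sigma(X(s),\al(s))\,dW(s)-Z(t),
\]
driven by a Brownian motion $W$ and a finite Markov chain $\al$. The control $Z$ has nondecreasing components and must keep $X$ in $S=(0,\infty)^n$. Each unit removed from the $i$th coordinate earns a yield $f_i$ that depends on the state and the regime. The value function $V$ is the supremum of the expected discounted earnings. The main theorem of \citet[Theorem~5.5]{SZ} states that $V$ is the unique constrained viscosity solution of a coupled system of quasi-variational inequalities, uniqueness being understood among functions of polynomial growth. All our references to that paper are to its arXiv version.

Constrained viscosity solutions go back to \citet{Soner}, whose comparison argument moves one of two doubled variables slightly into the domain. This requires some continuity at the boundary. For singular control, \citet{AB} and \citet{ABW} work with continuous solutions. \citet{BN} extend the weak dynamic programming principle of \citet{BT} to state constraints and prove comparison under a continuity condition at the boundary. \citet{Rokhlin} avoids dynamic programming through the stochastic Perron method of \citet{BS}, but still needs comparison to identify the value function. Song and Zhu obtain existence from weak dynamic programming and an exit-time estimate. For uniqueness they apply Soner's argument to an exponential transform of the system.

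We give a shorter proof under the same hypotheses (Lipschitz coefficients, bounds on $\one\cdot b$ and $\sigma'\one$, and existence of admissible controls), with $V$ in the same class of polynomial growth. Its core is one maximization. The quadratic penalty of the doubling method is replaced by a logarithmic barrier, which keeps the second point in the open orthant. The gradient constraint in the equation then forces the maximum into a region where the derivatives of the barrier are under control. No continuity of $V$, transformed equation, or limit of maximum points is needed. For existence we use two direct operations on controls: cutting a jump in two, and rounding the state down to a finite grid. No dynamic programming theorem is quoted, and there is no covering argument or exit-time estimate. Beyond standard stochastic calculus, the only result taken from the literature is the Crandall--Ishii lemma.

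Read literally, the theorem of \citet{SZ} is false in two respects. Theorem~\ref{thm-main} is the corrected statement.
\begin{enumerate}
\item Uniqueness holds up to semicontinuous envelopes, which is all that the definition of a solution can detect. Theorem~\ref{thm-main} describes all solutions of polynomial growth. They agree everywhere in $S$ exactly when $V$ is continuous there, and Example~\ref{exm-disc} shows that $V$ need not be.
\item A jump of $Z$ at a switching time must be priced in the new regime $\al(t)$, or else be forbidden. Song and Zhu write $\al(t)$ in their formula (1.1) but $\al(t-)$ in their definition (2.5). With $\al(t-)$ and such jumps allowed, the value function need not be a solution (Example~\ref{exm-switch}). The proof covers both remedies. The issue does not arise if $f$ is independent of the regime.
\end{enumerate}

Several ingredients are borrowed. The exponential weight and the splitting of an exit jump at a sphere are used by \citet{SZ}. The inward shift is Soner's, and maximizing over the regime is the usual device for monotone systems \citep{IK}. The perturbation of test functions in Section~\ref{sect-exist} is familiar from Perron's method \citep{Ishii,BS} and from \citet{BT}. Rounding down to a grid is used in dividend problems; see \citet{AM}. Uniqueness among semicontinuous solutions is classical for convex first-order equations \citep{BJ}. A shift is also used to allow for discontinuities in the comparison argument of the recent preprint \citet{Swing}, and test functions adapted to the orthant are built by \citet{BISW} for reflection control. To our knowledge, the barrier of Lemma~\ref{lem-barrier} and its combination with the gradient constraint are new.

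Section~\ref{sect-form} states the problem, and Section~\ref{sect-prelim} contains the probabilistic estimates. Section~\ref{sect-exist} proves existence. Section~\ref{sect-unique} proves comparison and the main theorem, and gives the two examples. Section~\ref{sect-concl} closes with remarks.

Inequalities between vectors are componentwise, $\one=(1,\dots,1)'$, and $e_i$ is the $i$th unit vector. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. For a function $u(x,\al)$, we write $u^*$ and $u_*$ for its upper and lower semicontinuous envelopes in $x$, and $\mathbf u(x)$ for the vector $(u(x,j))_{j}$ indexed by the regimes.

\section{Formulation}\label{sect-form}

Let $W$ be a $d$-dimensional Brownian motion. Let $\al(\cdot)$ be an independent Markov chain on $\M=\{1,\dots,m\}$ whose generator $(q_{ij})$ has $q_{ii}<0$ for all $i$. We work on the canonical space of $(W,\al)$ with its augmented filtration $(\F_t)$. Fix $r>0$. The yield $f:\bar S\times\M\to\rr^n$ is continuous, has $f_i(0,\al)>0$, and satisfies $f(x,\al)\ge f(y,\al)$ whenever $x\le y$.

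For $(x,\al)\in S\times\M$, the set $\A_{x,\al}$ of admissible controls consists of the adapted, c\`adl\`ag, nondecreasing processes $Z$, with $Z(0-)=0$, for which the solution of
\begin{equation}\label{eq-dyn}
dX(t)=b(X(t),\al(t))\,dt+\sigma(X(t),\al(t))\,dW(t)-dZ(t)
\end{equation}
with $X(0-)=x$ and $\al(0)=\al$ almost surely stays in $S$. The payoff and the value function are
\begin{equation}\label{eq-J}
J(x,\al,Z)=\ex\int_{[0,\infty)}e^{-rt}f(X(t-),\al(t))\cdot dZ(t),
\qquad V(x,\al)=\sup_{Z\in\A_{x,\al}}J(x,\al,Z).
\end{equation}
No control is admissible from $x\in\partial S$, so there we set $V(x,\al)=\limsup_{S\ni y\to x}V(y,\al)$.

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] There is $\kappa_0>0$ such that, for all $x,y\in\bar S$ and $\al\in\M$,
\begin{gather}
|b(x,\al)-b(y,\al)|+|\sigma(x,\al)-\sigma(y,\al)|\le\kappa_0|x-y|,\label{eq-lip}\\
\one\cdot b(x,\al)\le\kappa_0,\qquad|\sigma(x,\al)'\one|\le\kappa_0.\label{eq-sum}
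\end{gather}
\item[(A2)] $\A_{x,\al}\ne\emptyset$ for all $(x,\al)\in S\times\M$.
\item[(A3)] $V$ has polynomial growth: $|V(x,\al)|\le K(1+|x|^k)$ for some $K,k>0$.
\end{itemize}
Conditions (A1) and (A2) are the stated hypotheses of \citet[Theorem~5.5]{SZ}. Condition (A3) says that $V$ belongs to the class in which uniqueness is asserted. Their argument needs it too, and their Remark~5.4 obtains it from a bound involving $\|f\|_\infty$. By Proposition~\ref{prop-bound} below, (A3) is automatic if $f$ is bounded, in particular if $f\ge0$. It is also automatic if $Z\equiv0$ is always admissible, since then $V\ge0$. The same proposition shows that the integrability condition they impose on controls always holds.

For $\xi\in\rr^m$, $p\in\rr^n$ and a symmetric matrix $A$, put
\begin{align*}
F_\al(x,\xi,p,A)&=r\xi_\al-\tfrac12\tr(\sigma\sigma'(x,\al)A)-b(x,\al)\cdot p-\sum_{j}q_{\al j}\xi_j,\\
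H_\al(x,\xi,p,A)&=\min\Big\{F_\al(x,\xi,p,A),\ \min_i\,\big(p_i-f_i(x,\al)\big)\Big\}.
\end{align*}
The generator $\op$ of the uncontrolled process is given by
\[
(r-\op)\vphi(x,\al)=F_\al\big(x,(\vphi(x,j))_j,D\vphi(x,\al),D^2\vphi(x,\al)\big).
\]
The system of quasi-variational inequalities to be studied is
\begin{equation}\label{eq-qvi}
H_\al\big(x,\mathbf u(x),Du(x,\al),D^2u(x,\al)\big)=0,\qquad(x,\al)\in S\times\M.
\end{equation}

\section{Some Preliminary Results}\label{sect-prelim}

We begin with a bound that does not use (A3).

\begin{prop}\label{prop-bound}
Every $Z\in\A_{x,\al}$ satisfies $\ex\int_{[0,\infty)}e^{-rt}\,\one\cdot dZ(t)\le\one\cdot x+\kappa_0/r$. Hence $V$ is bounded above by an affine function, and so is $|V|$ if $f$ is bounded.
\end{prop}

\begin{proof}
Integrate $e^{-rt}\,\one\cdot X(t)$ by parts and use $X\ge0$. This gives
\[
\int_{[0,T]}e^{-rt}\,\one\cdot dZ\le\one\cdot x+\int_0^Te^{-rt}\,\one\cdot b\,dt+\int_0^Te^{-rt}\,\one'\sigma\,dW.
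\]
Take expectations using \eqref{eq-sum}, and let $T\to\infty$. For the bound on $V$, note that $f(x,\al)\le f(0,\al)$.
\end{proof}

We shall use two standard facts. Let $\tau$ be a finite stopping time. The first is It\^o's formula: if $\vphi(\cdot,j)\in C^2$ for each $j$, and $X$ solves \eqref{eq-dyn} and stays in a fixed compact set on $[0,\tau]$, then
\begin{multline}\label{eq-ito}
\vphi(x,\al)=\ex\Big[e^{-r\tau}\vphi(X(\tau),\al(\tau))+\int_0^\tau e^{-rt}(r-\op)\vphi(X(t),\al(t))\,dt\\
+\int_{[0,\tau]}e^{-rt}g(t)\cdot dZ(t)\Big],
\end{multline}
where $g(t)=\int_0^1D\vphi(X(t-)-\theta\Delta Z(t),\al(t))\,d\theta$. Here a simultaneous jump of $\al$ and $Z$ is counted as a change of regime at $X(t-)$, compensated by the coupling term of $\op$, followed by a move in the new regime.

The second is the strong Markov property: given $\F_\tau$, the shifted pair $(W(\tau+\cdot)-W(\tau),\al(\tau+\cdot))$ has the law of $(W,\al)$ started in regime $\al(\tau)$. So a new control, driven by the shifted pair, may be started at $\tau$. Conversely, for almost every past, $Z(\tau+\cdot)-Z(\tau)$ is a control for the shifted pair, with trajectory $X(\tau+\cdot)$. Indeed, $Z$ and $X$ are determined by their values at rational times. These are Borel functions of the path up to those times, in which we may freeze the part before $\tau$. Equation \eqref{eq-dyn} survives conditioning because its stochastic integral is an almost sure limit of Riemann sums. See \citet{CTT} for a discussion of this conditioning argument.

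The next proposition cuts the jump at $\tau$ at an intermediate point $Y$.

\begin{prop}\label{prop-cut}
Let $Z\in\A_{x,\al}$, let $\tau$ be a finite stopping time, and let $Y$ be bounded and $\F_\tau$-measurable with $X(\tau)\le Y\le X(\tau-)$. Let $\bar Z=Z$ on $[0,\tau)$ and $\Delta\bar Z(\tau)=X(\tau-)-Y$. Then
\[
J(x,\al,Z)\le\ex\Big[\int_{[0,\tau]}e^{-rt}f(X(t-),\al(t))\cdot d\bar Z(t)+e^{-r\tau}V^*(Y,\al(\tau))\Big].
\]
\end{prop}

\begin{proof}
The part of $Z$ not contained in $\bar Z$ is $\hat Z(t)=Y-X(\tau)+Z(\tau+t)-Z(\tau)$. Given $\F_\tau$, it is admissible from $(Y,\al(\tau))\in S\times\M$, so its payoff from that point is at most $V^*(Y,\al(\tau))$. In that payoff the initial jump $Y-X(\tau)$ is priced at $f(Y,\al(\tau))$. In $J(x,\al,Z)$ it is priced at $f(X(\tau-),\al(\tau))$, which is no larger. All later prices agree.
\end{proof}

For the opposite bound we round down. Let $\zeta$ be the solution of \eqref{eq-dyn} with $Z\equiv0$ started at $(y,\al)$.

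\begin{prop}\label{prop-round}
Let $x,y\in S$ with $y\le x$. Let $\tau$ be a stopping time with $0<\tau<\infty$ such that $\zeta$ stays in a fixed compact subset of $S$ on $[0,\tau]$. Then
\begin{equation}\label{eq-round}
V(x,\al)\ge f(x,\al)\cdot(x-y)+\ex\big[e^{-r\tau}V_*(\zeta(\tau),\al(\tau))\big].
\end{equation}
Consequently,
\begin{equation}\label{eq-mono}
V(x,\al)\ge f(x,\al)\cdot(x-y)+V_*(y,\al).
\end{equation}
\end{prop}

\begin{proof}
Obtain $G$ by rounding each coordinate of $\zeta(\tau)$ down to a multiple of $h$. For small $h>0$, the pair $(G,\al(\tau))$ takes finitely many values $(a,j)\in S\times\M$. For each of them choose $Z^{a,j}\in\A_{a,j}$ with payoff at least $V(a,j)-h$.

Now jump from $x$ to $y$ at time $0$, wait until $\tau$, jump to $G$, and follow $Z^{G,\al(\tau)}$. This control is admissible. The jump to $G$ earns $O(h)$. The initial jump of $Z^{G,\al(\tau)}$ lies between $0$ and $G$, and is now priced at $f(\zeta(\tau),\al(\tau))$ instead of $f(G,\al(\tau))$. The resulting error tends to $0$ uniformly as $h\to0$, because $f$ is uniformly continuous on compact sets. Hence
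\[
V(x,\al)\ge f(x,\al)\cdot(x-y)+\ex\big[e^{-r\tau}V(G,\al(\tau))\big]-o(1).
\]
Since $V$ is locally bounded, Fatou's lemma gives \eqref{eq-round}. To get \eqref{eq-mono}, let $\tau$ be the minimum of $\delta$ and the exit time from a small ball about $y$, and use Fatou's lemma again as $\delta\downarrow0$.
\end{proof}

\section{Viscosity Solution: Existence}\label{sect-exist}

\begin{defn}\label{defn-visc}
A locally bounded function $u:\bar S\times\M\to\rr$ is a \emph{subsolution} of \eqref{eq-qvi} on $\bar S\times\M$ if
\[
H_{\al_0}\big(x_0,\mathbf u^*(x_0),D\phi(x_0),D^2\phi(x_0)\big)\le0
\]
whenever $(x_0,\al_0)\in\bar S\times\M$, $\phi\in C^2(\rr^n)$, and $u^*(\cdot,\al_0)-\phi$ has a local maximum $0$ at $x_0$ relative to $\bar S$. It is a \emph{supersolution} in $S\times\M$ if
\[
H_{\al_0}\big(x_0,\mathbf u_*(x_0),D\phi(x_0),D^2\phi(x_0)\big)\ge0
\]
whenever $(x_0,\al_0)\in S\times\M$ and $u_*(\cdot,\al_0)-\phi$ has a local minimum $0$ at $x_0$. It is a \emph{constrained viscosity solution} if it is both.
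\end{defn}

This is Definition~4.1 of \citet{SZ} in local form. Their test functions for the other regimes do not enter the inequalities, and a local test function can be made global by changing it away from $x_0$.

\begin{thm}\label{thm-exist}
Under {\rm(A1)--(A3)}, the function $V$ in \eqref{eq-J} is a constrained viscosity solution of \eqref{eq-qvi}.
\end{thm}

The two halves are proved in the next two propositions. In both, given $(x_0,\al_0)$ and $\rho>0$, we write
\[
B=\{x\in\bar S:|x-x_0|\le\rho\},\qquad
\Gamma=\{(x,j)\in B\times\M:\ |x-x_0|=\rho\ \text{ or }\ j\ne\al_0\}.
\]
For a trajectory started at $(x,\al_0)$ with $|x-x_0|<\rho$, we let $\tau$ be the first time at which $|X(t)-x_0|\ge\rho$ or $\al(t)\ne\al_0$. It is finite because $q_{\al_0\al_0}<0$.

\begin{prop}\label{prop-super}
$V$ is a supersolution in $S\times\M$.
\end{prop}

\begin{proof}
Let $V_*(\cdot,\al_0)-\phi$ have a local minimum $0$ at $x_0\in S$. In \eqref{eq-mono} take $y=x-he_i$ with $h>0$ small, and pass to the lower limit as $x\to x_0$. We obtain $\phi(x_0)\ge hf_i(x_0,\al_0)+\phi(x_0-he_i)$. Thus $D\phi(x_0)\ge f(x_0,\al_0)$.

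Suppose that $F_{\al_0}(x_0,\mathbf V_*(x_0),D\phi(x_0),D^2\phi(x_0))<0$. Put
\[
\vphi(x,\al_0)=\phi(x)-|x-x_0|^4+\rho^4,\qquad\vphi(x,j)=V_*(x_0,j)-\delta\quad(j\ne\al_0).
\]
Choose $\delta>0$ and then $\rho$ so small that $B\subset S$, $(r-\op)\vphi(\cdot,\al_0)\le0$ on $B$, and $\vphi\le V_*$ on $\Gamma$. For $|x-x_0|<\rho$, apply \eqref{eq-round} with $y=x$ and then \eqref{eq-ito} with $Z\equiv0$:
\[
V(x,\al_0)\ge\ex\big[e^{-r\tau}\vphi(\zeta(\tau),\al(\tau))\big]\ge\vphi(x,\al_0).
\]
Hence $V_*(x_0,\al_0)\ge\phi(x_0)+\rho^4$, a contradiction.
\end{proof}

\begin{prop}\label{prop-sub}
$V$ is a subsolution on $\bar S\times\M$.
\end{prop}

\begin{proof}
Let $V^*(\cdot,\al_0)-\phi$ have a local maximum $0$ at $x_0\in\bar S$, and suppose that $H_{\al_0}(x_0,\mathbf V^*(x_0),D\phi(x_0),D^2\phi(x_0))>0$. Put
\[
\vphi(x,\al_0)=\phi(x)+|x-x_0|^4-\rho^4,\qquad\vphi(x,j)=V^*(x_0,j)+\delta\quad(j\ne\al_0).
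\]
Choose $\delta>0$ and then $\rho$ so small that
\begin{equation}\label{eq-bump}
(r-\op)\vphi\ge0\ \text{ and }\ D\vphi\ge f\ \text{ on }B\times\{\al_0\},\qquad\vphi\ge V^*\ \text{ on }\Gamma.
\end{equation}

Take $x\in S$ with $|x-x_0|<\rho$, and any $Z\in\A_{x,\al_0}$. Note that $X(\tau-)\in B$. If $\al(\tau)\ne\al_0$, let $Y=X(\tau-)$. Otherwise let $Y$ be the first point of the segment from $X(\tau-)$ to $X(\tau)$ at distance $\rho$ from $x_0$. In both cases $(Y,\al(\tau))\in\Gamma$.

The control $\bar Z$ of Proposition~\ref{prop-cut} acts only in regime $\al_0$. Its trajectory stays in the convex set $B$ on $[0,\tau]$ and ends at $Y$. By \eqref{eq-bump} and the monotonicity of $f$, the integrand in \eqref{eq-ito} for this control satisfies $g(t)\ge f(X(t-),\al(t))$ wherever $\bar Z$ acts. So \eqref{eq-ito}, \eqref{eq-bump} and Proposition~\ref{prop-cut} give
\[
\vphi(x,\al_0)\ge\ex\Big[e^{-r\tau}V^*(Y,\al(\tau))+\int_{[0,\tau]}e^{-rt}f(X(t-),\al(t))\cdot d\bar Z(t)\Big]\ge J(x,\al_0,Z).
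\]
Take the supremum over $Z$ and the upper limit as $x\to x_0$. This yields $V^*(x_0,\al_0)\le\phi(x_0)-\rho^4$, a contradiction.
\end{proof}

\section{Viscosity Solution: Uniqueness}\label{sect-unique}

The following barrier has compact sublevel sets in $S$. Its useful feature is that a one-sided bound on its gradient controls both of its first two derivatives.

\begin{lem}\label{lem-barrier}
For $z\in S$, write $s=\one\cdot z$ and let
\[
\chi(z)=s-\tfrac12\log s+\sum_{i=1}^n\log\frac{s}{z_i}.
\]
Then $\chi>0$, and each set $\{\chi\le c\}$ is a compact subset of $S$. There is a constant $c_n$, depending only on $n$, such that $D\chi(z)\le\frac12\one$ implies
\[
|z|\le2n\qquad\text{and}\qquad|z|\,|D\chi(z)|+|z|^2\,\|D^2\chi(z)\|\le c_n.
\]
\end{lem}

\begin{proof}
The function $s-\frac12\log s$ is positive and tends to $\infty$ as $s\to0$ or $s\to\infty$, and each $\log(s/z_i)$ is nonnegative. This proves the first assertion. Next,
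\[
D_i\chi=1+\frac{n-\frac12}{s}-\frac1{z_i},\qquad
D_{ij}\chi=\frac{\delta_{ij}}{z_i^2}-\frac{n-\frac12}{s^2}.
\]
If $D\chi(z)\le\frac12\one$, then $z_i\le2$ and $z_i\le s/(n-\frac12)$ for every $i$. Hence $|z|\le s\le2n$ and
\[
z_i=s-\sum_{j\ne i}z_j\ge\frac{s}{2n-1}.
\]
So $s|D_i\chi|$ and $s^2|D_{ij}\chi|$ are bounded in terms of $n$.
\end{proof}

For a function $u$ on $O\subset\rr^n$, let $J^{2,+}u(x)$ be the set of pairs $(D\phi(x),D^2\phi(x))$ such that $\phi\in C^2$ and $u-\phi$ has a local maximum at $x$ relative to $O$. Let $\bar J^{2,+}u(x)$ be the set of limits of pairs in $J^{2,+}u(x_k)$ along sequences with $(x_k,u(x_k))\to(x,u(x))$. Put $\bar J^{2,-}u=-\bar J^{2,+}(-u)$. The inequalities of Definition~\ref{defn-visc} extend to these limiting pairs by semicontinuity, since $H_\al$ is continuous and is nonincreasing in $\xi_j$ for $j\ne\al$.

\begin{lem}[Crandall--Ishii]\label{lem-CI}
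Let $u$ be upper semicontinuous and $w$ lower semicontinuous, each on a locally compact subset of $\rr^n$. Suppose that $u(x)-w(y)-\pi(y-x)$ has a local maximum at $(x,y)$, where $\pi$ is $C^2$ near $y-x$. Put $p=-D\pi(y-x)$ and $P=D^2\pi(y-x)$. Then there are symmetric matrices $A_1,A_2$ with $(p,A_1)\in\bar J^{2,+}u(x)$, $(p,A_2)\in\bar J^{2,-}w(y)$, and
\[
\xi'A_1\xi-\eta'A_2\eta\le2\|P\|\,|\xi-\eta|^2\qquad\text{for all }\xi,\eta\in\rr^n.
\]
\end{lem}

This is a case of \citet[Theorem~3.2]{CIL}. For any $\mu>0$, that theorem gives the bound $(\xi-\eta)'(P+2\mu P^2)(\xi-\eta)$, and we take $2\mu\|P\|\le1$.

\begin{thm}\label{thm-comp}
Assume {\rm(A1)}. Let $u$ be an upper semicontinuous subsolution on $\bar S\times\M$ and $v$ a lower semicontinuous supersolution in $S\times\M$, both of polynomial growth. Then, for every $\al\in\M$,
\begin{align}
u(x,\al)&\le\liminf_{h\downarrow0}v(x+h\one,\al),&&x\in\bar S,\label{eq-comp1}\\
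\limsup_{h\downarrow0}u(x-h\one,\al)&\le v(x,\al),&&x\in S.\label{eq-comp2}
\end{align}
\end{thm}

\begin{proof}
Choose $\lambda>0$ with $\lambda\kappa_0+\frac12\lambda^2\kappa_0^2\le r$, and let $\psi(x)=e^{\lambda\one\cdot x}$. On $\bar S$ we have $D\psi\ge\lambda\one$, and $(r-\op)\psi\ge0$ by \eqref{eq-sum}. Fix $\e>0$ and put $w=v+\e\psi$. Since $F_\al$ is linear in $(\xi,p,A)$,
\begin{equation}\label{eq-strict}
F_\al(y,\mathbf w(y),p,A)\ge0\qquad\text{and}\qquad p\ge f(y,\al)+\e\lambda\one
\end{equation}
for all $y\in S$ and $(p,A)\in\bar J^{2,-}w(\cdot,\al)(y)$. For $h>0$, define
\[
\Phi(x,y,\al)=u(x,\al)-w(y,\al)-\e\chi\Big(\frac{y-x}{h}\Big),\qquad x\in\bar S,\ \ y-x\in S,\ \ \al\in\M.
\]
With $C=c_n(\kappa_0+\kappa_0^2)/r$, we claim that
\begin{equation}\label{eq-claim}
\sup\Phi\le C\e\qquad\text{for all sufficiently small }h.
\end{equation}
The theorem follows by evaluating $\Phi$ at $(x,x+h\one,\al)$ and at $(x-h\one,x,\al)$, and letting first $h\downarrow0$ and then $\e\downarrow0$. At these points the barrier term is just $\e\chi(\one)$.

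\emph{Step 1: the maximum is attained.} We may assume that $\sup\Phi>0$. On the domain of $\Phi$ we have $|x|\le|y|$, and $\psi$ grows faster than any polynomial on $\bar S$. So $\Phi\ge0$ forces $|y|\le R$, with $R$ independent of $h$, and then also bounds $\chi((y-x)/h)$. By Lemma~\ref{lem-barrier} and semicontinuity, $\Phi$ attains its maximum at some $(x,y,\al)$, where $y\in S$ and $z=(y-x)/h\in S$. Lemma~\ref{lem-CI}, applied to $u(\cdot,\al)$ on $\bar S$ and $w(\cdot,\al)$ on $S$, provides $A_1$ and $A_2$ for
\[
p=-\e h^{-1}D\chi(z),\qquad P=\e h^{-2}D^2\chi(z).
\]

\emph{Step 2: the gradient constraint.} By \eqref{eq-strict}, $D\chi(z)\le-h\e^{-1}f(y,\al)$. Since $|y|\le R$, this is at most $\frac12\one$ for small $h$. The bounds of Lemma~\ref{lem-barrier} therefore hold at $z$, and in particular $|y-x|\le2nh$. By \eqref{eq-strict} and the uniform continuity of $f$ on bounded sets, $p_i>f_i(x,\al)$ for all $i$ when $h$ is small. The subsolution inequality thus reduces to
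\[
F_\al(x,\mathbf u(x),p,A_1)\le0.
\]

\emph{Step 3: subtraction.} Subtract $F_\al(y,\mathbf w(y),p,A_2)\ge0$, and apply the matrix inequality of Lemma~\ref{lem-CI} to the columns of $\sigma(x,\al)$ and $\sigma(y,\al)$. This gives
\begin{multline*}
r\big(u(x,\al)-w(y,\al)\big)\le\|P\|\,|\sigma(x,\al)-\sigma(y,\al)|^2+|p|\,|b(x,\al)-b(y,\al)|\\
+\sum_jq_{\al j}\big(u(x,j)-w(y,j)\big).
\end{multline*}
The last sum is nonpositive, because $j=\al$ maximizes $u(x,j)-w(y,j)$. By \eqref{eq-lip} and $|y-x|=h|z|$, the other two terms add up to at most
\[
\e\kappa_0^2|z|^2\|D^2\chi(z)\|+\e\kappa_0|z|\,|D\chi(z)|\le rC\e.
\]
Since $\chi>0$, this proves \eqref{eq-claim}.
\end{proof}

Theorems~\ref{thm-exist} and~\ref{thm-comp} now give the main result.

\begin{thm}\label{thm-main}
Assume {\rm(A1)} and {\rm(A2)}, and let the value function $V$ in \eqref{eq-J} have polynomial growth, as it does if $f$ is bounded. Then $V$ is a constrained viscosity solution of \eqref{eq-qvi}, and up to envelopes it is the only one of polynomial growth. More precisely, for $u:\bar S\times\M\to\rr$ of polynomial growth, the following are equivalent:
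\begin{itemize}
\item[\rm(a)] $u$ is a constrained viscosity solution of \eqref{eq-qvi};
\item[\rm(b)] $u^*=V^*$ on $\bar S\times\M$ and $u_*=V_*$ on $S\times\M$;
\item[\rm(c)] $u\le V^*$ on $\bar S\times\M$ and $u\ge V_*$ on $S\times\M$.
\end{itemize}
In particular, $V^*$ is the only upper semicontinuous solution of polynomial growth. Every solution $u$ of polynomial growth equals $V$ almost everywhere, and at each point of $S\times\M$ where $u$ or $V$ is continuous.
\end{thm}

\begin{proof}
Existence is Theorem~\ref{thm-exist}. We suppress $\al$. If $u_1$ and $u_2$ are solutions of polynomial growth, Theorem~\ref{thm-comp} applied to $u_1^*$ and $(u_2)_*$ gives
\begin{align*}
u_1^*(x)&\le\liminf_{h\downarrow0}\,(u_2)_*(x+h\one)\le u_2^*(x),&&x\in\bar S,\\
(u_1)_*(x)&\le\limsup_{h\downarrow0}u_1^*(x-h\one)\le(u_2)_*(x),&&x\in S.
\end{align*}
Taking $(u_1,u_2)=(u,V)$ and $(V,u)$ shows that (a) implies (b). Conversely, (b) implies (a), since Definition~\ref{defn-visc} involves only these envelopes. Clearly (b) implies (c). If (c) holds, the case $u_1=u_2=V$ gives
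\begin{align*}
V^*(x)&\le\liminf_{h\downarrow0}V_*(x+h\one)\le u^*(x)\le V^*(x),&&x\in\bar S,\\
V_*(x)&\le u_*(x)\le\limsup_{h\downarrow0}V^*(x-h\one)\le V_*(x),&&x\in S,
\end{align*}
which is (b).

Of the last assertions, only equality almost everywhere remains to be shown. For rational $q$, consider the Borel set $E_q=\{x\in S:V_*(x)<q<V^*(x)\}$. If $x\in E_q$, then \eqref{eq-comp1} gives $x+h\one\notin E_q$ for all small $h>0$. So $E_q$ meets every line parallel to $\one$ in a countable set, and is a null set. Hence $V_*=V^*$ almost everywhere.
\end{proof}

\begin{rem}\label{rem-nojump}
One may instead admit only controls that do not jump at the switching times of $\al$. Then $\al(t)$ and $\al(t-)$ give the same payoff. Theorem~\ref{thm-main} holds for this problem as well, with (A2) and (A3) read for the smaller class of controls. The only step that needs attention is Proposition~\ref{prop-round}, whose control jumps at $\tau$. Apply that construction at $(\tau+\delta)\wedge\theta$, where $\theta$ is the exit time of $\zeta$ from a bounded open set that contains the given compact set and has closure in $S$. This time is predictable, so it is almost surely not a switching time. Fatou's lemma gives \eqref{eq-round} as $\delta\downarrow0$.
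\end{rem}

The proof is complete. The two examples below show that the corrections described in Section~\ref{sect-intro} are necessary.

\begin{exm}[Pointwise uniqueness fails]\label{exm-disc}
Let $n=2$, $r=1$, $\sigma=0$ and $f\equiv\one$. In every regime let $b(x)=(-\beta(x_2),\gamma(x_2))'$. Here $\beta\ge0$ is Lipschitz, vanishes outside $(1,2)$, and has integral $1$. The function $\gamma$ is Lipschitz and nondecreasing, equal to $1$ on $[0,2]$ and to $100$ on $[3,\infty)$. From any state it is admissible to lower $X_2$ to $x_2\wedge1$ and hold it there. So (A1)--(A3) hold.

The function $N(x)=x_1+\int_0^{x_2}\beta$ satisfies $DN\cdot b=0$ and $DN\ge0$. Thus $N(X(t))$ never increases, and it is constant while no control is exerted. If $x\in(0,1]^2$, then $N(X(t))\le1$ and $X_1(t)>0$, which forces $X_2(t)<2$. Hence $\one\cdot b\le1$ along every admissible trajectory, and the proof of Proposition~\ref{prop-bound} gives $V(x,\al)\le3$.

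If $x_1>1$ and $x_2\le1$, wait until $X_2=3$. This takes at most three units of time and keeps $X_1\ge x_1-1>0$. Then hold $X_2$ at $3$. This gives $V(x,\al)\ge100e^{-3}>4$.

Therefore $V\le3<4<V^*$ at $x=(1,\frac12)$. By Theorem~\ref{thm-main}, $V$ and $V^*$ are two constrained viscosity solutions of linear growth that differ at an interior point. The pair $(V^*,V_*)$ also contradicts the strong comparison result of \citet[Theorem~5.3]{SZ}. Its proof uses upper semicontinuity of the supersolution along the inward direction, which does not follow from the hypotheses.\hfill$\Box$
\end{exm}

\begin{exm}[Pricing in the old regime]\label{exm-switch}
Let $n=1$, $m=2$, $r=q_{12}=q_{21}=1$, $\sigma=0$, and
\[
b(x,1)=\tfrac32(x\wedge1),\qquad b(x,2)=0,\qquad f(\cdot,1)=1,\qquad f(\cdot,2)=\tfrac12.
\]
Conditions (A1)--(A3) hold. The function $v(x,1)=x$, $v(x,2)=x/2$ is a supersolution, since $Dv=f$, $(r-\op)v(x,1)=\frac32x-b(x,1)\ge0$, and $(r-\op)v(x,2)=0$.

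Let $\widetilde V$ be the value function obtained by writing $\al(t-)$ for $\al(t)$ in \eqref{eq-J}, with all controls in $\A_{x,\al}$ allowed. It has linear growth by Proposition~\ref{prop-bound}. Start at $(x,1)$ with $0<x<1$, and let $\tau>0$ be the first time at which the regime switches or the uncontrolled state reaches $1$. At time $\tau$, remove a fraction $\theta<1$ of the state $xe^{3\tau/2}$. This is priced at $f(\cdot,\al(\tau-))=1$. Letting $\theta\uparrow1$ gives
\[
\widetilde V(x,1)\ge x\,\ex e^{\tau/2}>x=v(x,1).
\]
By Theorem~\ref{thm-comp}, $\widetilde V$ is not a subsolution.\hfill$\Box$
\end{exm}

\section{Conclusions and Remarks}\label{sect-concl}

Under (A1)--(A3), and with the payoff \eqref{eq-J}, the constrained viscosity solutions of polynomial growth are exactly the functions in that class that lie below $V^*$ on $\bar S$ and above $V_*$ in $S$. Both halves of the proof use the fact that the controller can lower any coordinate at any time. In the existence proof this permits rounding down to a finite grid. In the comparison proof it appears as the constraint $Dv\ge f$, which supplies the one-sided bound required by Lemma~\ref{lem-barrier}.

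Pointwise uniqueness in $S$ is equivalent to continuity of $V$ there. Example~\ref{exm-disc} shows that continuity needs a further hypothesis, and we have not studied which hypotheses suffice. A natural candidate is that the uncontrolled process never leaves $S$.

\end{document}
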